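# Unstable Attractors with Arbitrarily Many Unstable Clusters in Pulse-Coupled Oscillator Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical oscillators with a strictly concave potential and delayed, excitatory all-to-all pulse coupling can switch among unstable attractors. In the familiar examples exactly one cluster of each attractor is unstable. We ask whether this is forced, considering non-degenerate periodic orbits that are asymptotically stable against perturbations that keep their clusters intact. If every oscillator fires once per period, such an orbit has at most one unstable cluster, whatever the network size, coupling strength and delay. This follows from an exact count of unstable Floquet multipliers. No such orbit has every oscillator firing exactly twice per minimal period. With three firings the restriction disappears: for every $r\ge2$ there is an open set of potentials, couplings and delays for which $17r$ oscillators have an unstable attractor of this kind with exactly $r$ unstable clusters. These potentials are built for the purpose, and we do not decide whether the leaky integrate-and-fire potential admits such attractors.

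## Introduction

Delayed excitatory pulses act on a group of synchronized oscillators in two opposite ways. Input that lifts the group above threshold resets its members together, whereas sub-threshold input enlarges their differences. This competition produces unstable attractors, periodic orbits that attract a set of positive measure although almost all nearby trajectories leave them [1]. Their existence and robustness, and heteroclinic cycles between them, have been established rigorously [2, 3, 4].

Neves and Timme [5] derived switching rules among such attractors for five oscillators with the symmetries $S_3\times S_2$, $S_4\times S_1$ and $S_2\times S_2\times S_1$. They call a cluster unstable if it receives sub-threshold input only. Each of their orbits has exactly one such cluster, and their rules, like the computations later built on them [6], compare the perturbations within it. A single unstable cluster has since been noted as a frequent feature of these saddles [7]. We know of no explanation for it, and of no attractor with two.

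In this work we ask how many unstable clusters an attractor can have. The closest general result is that of Memmesheimer and Timme [8], who showed that their non-degenerate periodic spike patterns are unstable for excitatory coupling and concave potentials. That does not answer the question, because the attractors of interest owe their existence to supra-threshold input. We treat orbits that may contain such input, have no borderline events, and are asymptotically stable as long as no cluster is split. The answer depends on how often each oscillator fires per period. One firing allows at most one unstable cluster, and two firings allow no such orbit at all. For suitable concave potentials, three firings allow arbitrarily many.

The article has four sections. The first specifies the model, and the second introduces the types of clusters and their response to perturbations. The third treats periods one, two and three in turn. The fourth discusses the mechanism and the limits of the results. Event-by-event verifications are collected in two appendices.

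## I. Pulse-coupled network

Consider $N$ oscillators with potentials $V_i\in[0,1)$, which between events obey

$$\frac{dV_i}{dt}=f(V_i),\qquad f\in C^1[0,1],\quad f>0,\quad f'<0. \tag{1}$$

Equivalently, after rescaling time, $V_i=U(\phi_i)$ with $\dot\phi_i=1$, $U'>0$ and $U''<0$ [9]. The leaky integrate-and-fire oscillator is the case $f(V)=I-\gamma V$.

An oscillator whose potential reaches or exceeds $1$ fires and is reset to $0$. After a delay $\tau>0$ its pulse raises the potential of every other oscillator by $\epsilon>0$. Simultaneous pulses add, and any excess over the threshold is lost.

A *state* consists of the potentials and a finite list of pulses in transit, each with its sender and arrival time. For fixed numbers of pulses from each sender, the states form a finite-dimensional space with Lebesgue measure. Following [2], a periodic orbit is an *unstable attractor* if its basin has positive measure, while it has a neighborhood that almost every trajectory starting there leaves.

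## II. Periodic orbits and their clusters

A *cluster* of a periodic orbit is a maximal set of oscillators with identical firing times. We call a firing of a cluster a *spike*, and the pulses it emits a *volley*. The orbit has *period $p$* if every oscillator fires $p$ times in one minimal period.

The orbit is *regular* if distinct clusters never fire simultaneously and every spike is of one of two kinds:

- *spontaneous*: the threshold is reached by the flow (1), at a moment when the cluster receives no pulse;
- *triggered*: a volley takes the potential from strictly below to strictly above threshold.

A cluster is *free* if all its spikes are spontaneous, *driven* if all are triggered, and *mixed* otherwise. As in [5], an *unstable cluster* is a free cluster with at least two members. Lemma 2 justifies the name.

The orbit is *cluster-stable* if it is orbitally asymptotically stable under perturbations of the potentials and arrival times that keep all clusters and volleys intact. Small perturbations of this kind preserve the inputs of each firing interval of a regular orbit. Each spike time is then a $C^1$ function of finitely many earlier ones. The recent spike times determine the state and the state determines all later spike times, so stability can be read from this recurrence. A triggered spike simply occurs a time $\tau$ after its trigger. Spontaneous spikes are described by the first part of the following standard consequence of concavity, cf. Lemma 1 of [5].

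**Lemma 1.** *(a) Let an oscillator be reset, receive sub-threshold inputs $V_k^-\to V_k^+$, $k=1,\dots,m$, and then fire spontaneously. If the reset is delayed by $x$ and the inputs by $x_k$, then to first order the firing is delayed by*

$$x^+=x+\sum_k w_k(x-x_k),\qquad w_k=(g_k-1)\prod_{l>k}g_l>0,\qquad g_k=\frac{f(V_k^-)}{f(V_k^+)}. \tag{2}$$

*(b) Extend $f$ by the constant $f(1)$ above threshold and ignore further resets. The potential at time $t$ after a reset is strictly increasing in $t$. It does not decrease if pulses are added, or are postponed within $(0,t]$.*

*Proof.* (a) A trajectory running with delay $x$ meets the $k$th input at the potential $V_k^-+f(V_k^-)(x_k-x)$. The jump preserves this deviation in potential, so the trajectory continues with delay $g_kx-(g_k-1)x_k$. Composing these steps gives (2), and $g_k>1$ because $f$ decreases.

(b) Monotonicity in $t$ and in added pulses follows from $f>0$ and order preservation of the flow. Let $J$ be the cumulative input. Then $Y=V-J$ obeys $\dot Y=f(Y+J)$. Postponing pulses lowers $J$ without changing its final value. Since $f$ is non-increasing, $Y$ does not decrease, by the comparison theorem. ∎

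**Lemma 2.** *Perturb the potentials on a regular orbit so that $V_i>V_j$ for two members of a free cluster. As long as the firing pattern stays close to that of the orbit, the lag between the firings of $i$ and $j$ is positive and grows at least by a fixed factor larger than one in each period.*

*Proof.* Let $\delta_n$ be the lag at the $n$th firing. It is zero before the perturbation and positive at the first firing after it. Suppose that all lags up to $\delta_n$ are non-negative, and measure arrival times from the $n$th reset of the receiver. A pulse from a third oscillator reaches $i$ later than $j$ by $\delta_n$. The $m$th pulse of $j$ reaches $i$ later than the $m$th pulse of $i$ reaches $j$ by $\delta_n+\delta_m$.

The weight (2) of a single sub-threshold pulse is bounded below by some $\kappa>0$. Integrating (2) therefore gives $\delta_{n+1}\ge\delta_n$, and $\delta_{n+1}\ge(1+\kappa)\delta_n$ if the interval contains a pulse. This happens at least once per period. ∎

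## III. Stability and the number of unstable clusters

### A. Orbits of period one

An orbit of period one has no mixed clusters. We first count the unstable directions of any regular orbit with this property, whatever its period.

Let $x_e$ denote the delay of spike $e$. If $e$ is triggered by spike $g$, then $x_e=x_g$. If $e$ belongs to a free cluster, let $e^+$ be the next spike of that cluster. Solving (2) for the *earlier* delay gives

$$x_e=\frac{x_{e^+}+\sum_g w_gx_g}{1+\sum_g w_g}, \tag{3}$$

where $g$ runs over the spikes whose volleys the cluster receives between $e$ and $e^+$. Thus every delay is a convex combination of other delays. We read the coefficients as transition probabilities of a Markov chain on the spikes.

Let $P$ be the duration of a period and $E$ the set of spikes in $[0,P)$. Give a spike at time $t$ the *level* $\ell=\lfloor t/P\rfloor$. Modulo $P$ the chain lives on $E$. A *trigger loop* is a cycle in $E$ in which each spike is triggered by the next.

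All spikes of free clusters communicate, since the coupling is all-to-all. If there is no trigger loop, every spike leads to them, and the chain has a unique stationary law. In that case let $\Delta$ be the stationary mean change of level per step.

**Theorem 1.** *Consider a regular periodic orbit with $r$ free clusters and no mixed cluster. For perturbations that keep clusters and volleys intact, the number of Floquet multipliers of modulus larger than one, counted with multiplicity, is*

- *$r$, if there is a trigger loop;*
- *$r$, if there is none and $\Delta<0$;*
- *$r-1$, if there is none and $\Delta\ge0$.*

*In particular, the orbit is not cluster-stable if $r\ge2$.*

Convex combinations of spike delays are a known tool in stability analysis, cf. [8]. The zero count below follows the method used for Markov chains of queueing type [10].

*Proof.* Insert $x_e=z^{\ell(e)}v_e$, with $v$ periodic, into the linearized recurrence. This gives $M(z)v=0$, where row $e\in E$ expresses $x_e$ through earlier delays. The entries of $M$ are polynomials in $1/z$, and $M(\infty)$ is triangular with unit diagonal. The non-zero multipliers are the zeros of $\det M(z)$, with their multiplicities.

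The averaging form of the same equations is $v=Q(z)v$, where $Q(1)$ is the transition matrix of the chain. The rows of $I-Q(z)$ are those of $M(z)$, permuted and multiplied by non-zero constants, except that the row of the last spike of each free cluster carries an additional factor $z$. Hence

$$\det(I-Q(z))=\text{const}\cdot z^r\det M(z),\qquad \text{const}\ne0 .$$

Put $D_t(z)=\det(I-tQ(z))$ for $0\le t\le1$. Only those $r$ rows of $Q$ contain a positive power of $z$, namely the first power. So $z^{-r}D_t$ is a polynomial in $1/z$, with non-zero constant term for $t$ near $1$.

On $|z|=1$ the spectral radius of $Q(z)$ is at most one. For $t<1$ the function $D_t$ therefore has no zero on this circle and has the same winding number as $D_0=1$. By the argument principle, $D_t$ has exactly $r$ zeros in $|z|>1$ for $t<1$ near $1$, and they stay bounded as $t\to1$. It remains to count those that reach the circle.

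Suppose there is a trigger loop. Every free cluster receives its volleys, so all spikes outside loops are transient. Then $D_t$ is the product of $\det(I-tQ_0(z))$, where $Q_0(1)$ has spectral radius less than one, and of one factor $1-t^qz^{-q\tau/P}$ for each loop of length $q$. The loop factors have no zeros in $|z|>1$. The first factor has none on $|z|=1$, even for $t=1$. All $r$ zeros thus remain outside.

Suppose there is no trigger loop, and let $v=Q(z)v$ with $v\neq0$ and $|z|=1$. Choose a spike at which $|x_e|$ is maximal. By the averaging property, $x$ has the same value on all spikes reachable from it. These include a spike of a free cluster and its translate by $P$. Hence $z=1$.

The eigenvalue $1$ of $Q(1)$ is simple. Let $\lambda(z)$ be its analytic continuation. The zeros of $D_t$ near $z=1$ are the solutions $z=e^s$ of

$$-\log t=\log\lambda(e^s)=\Delta s+\tfrac12\sigma^2s^2+O(s^3),$$

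where $\sigma^2$ is the asymptotic variance of the level.

If $\Delta\ne0$, there is one solution, which is real and has the sign of $\Delta$. If $\Delta=0$, then $\sigma>0$. Otherwise the changes of level on the recurrent class would be differences of a function on $E$, whereas the cycle through the spikes of a free cluster raises the level by one. There are then two real solutions of opposite signs.

So exactly one zero reaches the circle from outside if $\Delta\ge0$, and none does if $\Delta<0$. Finally, a multiplier outside the unit circle makes a fixed point of a $C^1$ return map unstable. ∎

For period one the theorem determines the whole firing pattern.

**Corollary 1.** *A regular, cluster-stable orbit of period one has at most one free cluster. With a suitable origin of time, its $K$ clusters fire at*

$$0,\ \tau,\ 2\tau,\ \dots,\ (K-1)\tau \pmod P, \tag{4}$$

*each triggering the next. Either the first cluster is free, or it is triggered by the last and $P=K\tau$. The gaps between successive spikes of the population take at most three values.*

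*Proof.* By Theorem 1, either $r=0$, or $r=1$ and there is no trigger loop. A volley triggers at most one cluster, by regularity. For $r=1$ the driven clusters therefore form a single chain starting at the free one.

For $r=0$ the trigger relation permutes $E$, and delays are copied exactly along the loops. A loop of length $q$ carries $q\tau/P$ volleys in transit, each of which keeps its own delay forever. Asymptotic stability requires a single such volley, so there is one loop and $P=K\tau$.

The last claim is the three-gap theorem [11]: finitely many consecutive multiples of a number divide a circle into arcs of at most three lengths. ∎

Conversely, consider a regular chain (4) whose first cluster is free. Let $w_k$ be the weight (2), for the free cluster, of the volley arriving at $k\tau$ modulo $P$, with $w_1=0$ if that cluster is a single oscillator. An excursion of the Markov chain from the free spike changes the level by $+1$ or by $-\lfloor k\tau/P\rfloor$, with probabilities proportional to $1$ and $w_k$. Hence $\Delta$ has the sign of $1-\Sigma$, where

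$$\Sigma=\sum_{k=1}^K w_k\lfloor k\tau/P\rfloor .$$

For $\Sigma<1$ the proof of Theorem 1 shows that all multipliers, except the simple one of the time shift, lie inside the unit circle. The chain is then cluster-stable, and for $\Sigma>1$ it is not. The three orbits tabulated numerically in [5] give $\Sigma=0$, $0$ and about $0.39$.

### B. Orbits of period two

A mixed cluster needs at least two spikes per period. Two do not suffice for an attracting orbit.

**Theorem 2.** *No regular orbit of period two is cluster-stable.*

*Proof.* Let the period have duration $2T$. The firing intervals of cluster $i$ alternate between $T+X_i$ and $T-X_i$, with $X_i\ge0$. As the period is minimal, $X=\max_iX_i$ is positive. Choose $i$ with $X_i=X$, and consider a long interval of $i$ followed by a short one.

Take a volley that $i$ receives at time $\alpha\in(0,T-X]$ after the start of the short interval. The preceding volley of the same sender arrives a time $d\in[T-X,T+X]$ earlier. Measured from the start of the long interval, it arrives at

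$$\alpha'=\alpha+T+X-d\in[\alpha,\,T+X]. \tag{5}$$

Thus the inputs of the short interval have distinct counterparts of the same size in the long interval, which arrive no earlier relative to the reset.

Suppose all these counterparts arrive strictly before the end of the long interval. By Lemma 1(b), the potential just before that end is strictly larger than the potential reached at the end of the short interval, which is at least $1$. This is impossible.

Hence $\alpha'=T+X$ for some volley. By (5), this forces $\alpha=d=T-X$. The sender $j$ therefore has $X_j=X$. By regularity, the spike that opens its short interval triggers the spike that opens the short interval of $i$, and likewise for the closing spikes.

Repeating the argument with $j$, we arrive at a cycle of clusters in which opening spikes trigger opening spikes and closing spikes trigger closing spikes. Delay by a small $\delta>0$ those volleys in transit that stem from opening spikes of this cycle. If the orbit were cluster-stable, the trigger relations would persist. All later opening spikes of the cycle would be delayed by $\delta$, and its closing spikes not at all. Its short intervals would then keep the length $T-X-\delta$, so the trajectory would not return to the orbit. ∎

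Orbits of period two do occur. They have been observed numerically [12], and found inside continuous families of periodic orbits [13]. The proof shows that a regular orbit of period two always has a neutral direction besides the time shift.

### C. Orbits of period three

**Theorem 3.** *Let $r\ge2$ and $N=17r$. There is a non-empty open set of parameters $(f,\epsilon,\tau)$, with $f$ as in (1) and in the $C^1$ topology, for which the network has a regular, cluster-stable orbit of period three with symmetry $(S_7\times S_5\times S_5)^r$. Its $r$ clusters of size seven are unstable, and the other $2r$ clusters are mixed. Its basin contains an open set of states, and it is an unstable attractor.*

The idea is to invert the sign of (2) twice. By (2), an input that comes earlier makes its receiver fire later, which is why free clusters repel each other. A mixed cluster can copy the timing of its own free cluster at a triggered spike, compare it with a foreign one before its next spontaneous spike, and pass the result back. The two repulsions then combine to an attraction.

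*Proof.* We start with a piecewise constant $f$ and smooth it in Step 4. We use units in which

$$\epsilon=1,\qquad \text{threshold}=9.1,\qquad \text{reset}=V_{\rm r}=317-2017r,\qquad T=2000r,\qquad \tau=2T-200 .$$

An affine change of $V$ restores the normalization of Section I. For $\eta\ge0$ let

$$f_\eta(V)=\begin{cases}(1+\eta)^2,&V<-1706,\\ 1+\eta,&-1706\le V<-284,\\ 1,&-284\le V<0,\\ 1/100,&V\ge0.\end{cases} \tag{6}$$

Constants in $O(\cdot)$ may depend on $r$.

*Step 1: the orbit for $\eta=0$.* Divide the oscillators into modules $\mu=0,\dots,r-1$, each consisting of clusters $a$, $b$, $c$ of sizes $7$, $5$, $5$. The modules are a property of the orbit only, and the coupling remains all-to-all. In cycle $n$, module $\mu$ fires during the *slot* of length $2000$ that begins at $nT+2000\mu$. Measured from the start of the slot, the spike times are as follows, where a star marks a triggered spike.

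| $n \bmod 3$ | $c$ | $b$ | $a$ |
|---|---|---|---|
| 0 | 600\* | 609 | 1000 |
| 1 | 699 | 800\* | 1000 |
| 2 | 409\* | 800\* | 1000 |

Cluster $b$ is triggered by $a$, and $c$ by $b$, always by the spike of cycle $n-2$ in the same module. Appendix A verifies that this is a regular orbit of period three.

Appendix A also examines the intervals that end in a spontaneous spike. In them no jump starts or ends at a break point of (6), and only three jumps per module and period cross one:

1. before its spike with $n\equiv0$, cluster $b$ crosses $-1706$ by the $a$-volley of the preceding slot;
2. later in the same interval, it crosses $0$ by the $c$-volley of its own module;
3. for $n\equiv2$, cluster $a$ crosses $-284$ by the $b$-volley of its own module.

Under (6) their gains $g$ are $1+\eta$, $100$ and $1+\eta$. All other gains in these intervals equal one.

*Step 2: the recurrence for small $\eta$.* Let $a_n^\mu,b_n^\mu,c_n^\mu$ be the delays relative to Step 1. The event sequence persists for small $\eta$ whenever the delays of nearby spikes differ by less than a bound independent of $\eta$. There the recurrence is exactly affine, since $f_\eta$ is piecewise constant. Write $\simeq$ for equality up to an additive constant of size $O(\eta)$, and omit $\mu$. The computation of Lemma 1(a) gives

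$$\begin{aligned}
n\equiv0:&\quad a_n\simeq a_{n-1}, && b_n\simeq100\big[(1+\eta)b_{n-1}-\eta u_n\big]-99c_{n-2}, && c_n=b_{n-2},\\
n\equiv1:&\quad a_n\simeq a_{n-1}, && b_n=a_{n-2}, && c_n\simeq c_{n-1},\\
n\equiv2:&\quad a_n\simeq(1+\eta)a_{n-1}-\eta b_{n-2}, && b_n=a_{n-2}, && c_n=b_{n-2}.
\end{aligned} \tag{7}$$

Here $u_n$ is the delay of the $a$-volley of the preceding slot. It equals $a^{\mu-1}_{n-2}$ for $\mu\ge1$, and $a^{r-1}_{n-3}$ for $\mu=0$.

The constants in (7) do not depend on $\mu$. They are determined by the reference times of the crossing volleys and by the number of pulses received in each piece of (6). These data agree for all modules (Appendix A).

Put $X_k^\mu=a^\mu_{3k}$, with $\mu$ taken modulo $r$. Then (7) yields

$$a_{3k\pm1}\simeq X_k,\qquad b_{3k-1}=X_{k-1},\qquad c_{3k-2}\simeq b_{3k-5}=a_{3k-7}\simeq X_{k-2},\qquad u_{3k}\simeq X^{\mu-1}_{k-1}.$$

Inserting these into $X_{k+1}\simeq(1+\eta)X_k-\eta b_{3k}$ gives

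$$X^\mu_{k+1}=(1+\eta)X^\mu_k-100\eta X^\mu_{k-1}+99\eta X^\mu_{k-2}-100\eta^2\big(X^\mu_{k-1}-X^{\mu-1}_{k-1}\big)+\beta_\mu , \tag{8}$$

with $\beta_\mu=O(\eta)$. Only the constant relating $u_{3k}$ to $X_{k-1}^{\mu-1}$ depends on $\mu$. It enters with the factor $100\eta^2$, so $\beta_\mu-\beta_\nu=O(\eta^3)$. After a fixed number of cycles, all other delays are affine functions of finitely many $X$'s.

*Step 3: existence and stability for small $\eta>0$.* The ansatz $X_k^\mu=kv+\xi_\mu$ turns (8) into

$$(1+98\eta)v+100\eta^2(\xi_\mu-\xi_{\mu-1})=\beta_\mu .$$

Averaging over $\mu$ determines $v=O(\eta)$. The remaining equations then have a solution with $\xi_\mu=O(\eta)$. It lies in the region where (7) holds, and gives a regular orbit of period three and duration $3T+v$.

The homogeneous part of (8) decouples into Fourier modes labeled by the $r$th roots of unity $\omega$. Their characteristic equations are

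$$(z-1)(z^2-\eta z+99\eta)+100\eta^2(1-\omega)z=0. \tag{9}$$

Two roots tend to zero with $\eta$. The third is

$$z_\omega=1-100\eta^2(1-\omega)\big(1+O(\eta)\big).$$

For $\omega=1$ it equals one and represents the time shift. For $\omega\ne1$ and small $\eta>0$,

$$|z_\omega|^2=1-200\eta^2(1-\operatorname{Re}\omega)+O(\eta^3)<1 .$$

The orbit is therefore cluster-stable.

Moreover, $z_\omega$ stays simple and separated from the other two roots as $\eta\to0$. The powers of the companion matrices of (9) are thus bounded uniformly in $\eta$, so solutions that start within a fixed small distance never leave the affine region. Consequently the state of the orbit of Step 1 at time $4T$ has a neighborhood $\mathcal N$, among states with intact clusters and volleys, that is attracted to the new orbit for *all* small $\eta>0$.

*Step 4: basin and smoothing.* Appendix B constructs a closed ball $\mathcal B$ of full dimension in state space with the following property. For $\eta=0$, every trajectory from $\mathcal B$ has intact clusters and volleys at time $4T$, and is then in a fixed compact subset of the interior of $\mathcal N$. The construction uses finitely many strict inequalities. It remains valid when $\epsilon$, $\tau$ and the function $\int dV/f$ are changed uniformly by a small amount. Fix $\eta>0$ so small that this applies to $f_\eta$ and that Step 3 holds.

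Now mollify $f_\eta$ and subtract a small multiple of $V$. This gives smooth positive functions with $f'<0$ that converge to $f_\eta$ uniformly away from the break points, while $\int dV/f$ converges uniformly. Since the jumps in spontaneous intervals neither start nor end at break points, (2) shows that the return maps converge in $C^1$ near the orbit.

Modulo the time shift, the orbit is a hyperbolic attracting fixed point. It therefore persists together with a fixed attracted neighborhood, which all trajectories from $\mathcal B$ still enter after a bounded time. Fix such an $f$. The same persistence holds for all $(f,\epsilon,\tau)$ near this choice. The orbit stays regular, and its free clusters are exactly the $r$ clusters $a$.

*Step 5: instability.* By Lemma 2, a small perturbation of the potentials that splits any one of the $r$ clusters $a$ grows until the firing pattern changes.

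To check the measure condition of [2], note that a single pulse suffices to trigger $c$ for $n\equiv0$ and $b$ for $n\equiv1$ (Appendix A). The volleys responsible arrive at most about $T+1800<\tau$ apart, so one of them is always in transit. For almost every nearby state its pulses arrive at distinct times. If the trajectory stays close until then, the first pulse resets the receivers and at least four more follow at once. On the orbit, no oscillator is four units above $V_{\rm r}$ immediately after firing. So almost every trajectory leaves a sufficiently small neighborhood. ∎

## IV. Discussion

The single unstable cluster in the examples of [5] is not an effect of small networks or of the integrate-and-fire model. Without mixed clusters, every spike delay is an average of other delays, and $r$ free clusters leave at least $r-1$ unstable directions even when no cluster is split. Mixed clusters remove this averaging structure. Among regular, cluster-stable orbits on which all oscillators fire equally often, they first become possible at period three, and there they can already hold arbitrarily many unstable clusters in place. This needs no structured wiring, and the total coupling $(N-1)\epsilon$ in the construction is below one percent of the distance from reset to threshold.

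The results have two limits. First, Theorems 1 and 2 restrict regular, cluster-stable orbits. They do not exclude that resets collapse a set of positive measure exactly onto an orbit that is neutral or unstable even with its clusters intact. Second, Theorem 3 uses a designed potential, a delay of almost two firing intervals, and initial states with pulses in transit. We do not know whether several unstable clusters can occur for the leaky integrate-and-fire potential, or for delays shorter than a firing interval.

An attractor with $r$ unstable clusters amplifies perturbations in $r$ separate groups at once. Whether such attractors can be joined into closed switching networks, so that one switch performs several comparisons, is a further open question.

## Appendix A: Unperturbed dynamics

Let $\eta=0$. The potential then rises at rate $1$ below zero and at rate $1/100$ above. A spike at slot time $s$ in cycle $n-2$ arrives at slot time $s-200$ in cycle $n$, in the slot of the same module. Hence exactly $17$ pulses arrive in every slot.

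An oscillator that fires at slot time $s$, and receives $k$ further pulses in that slot, begins its next slot at

$$V_0=V_{\rm r}+(T-s)+k+17(r-1)=300-s+k. \tag{A1}$$

All values of $V_0$ below are negative, so the rate is indeed $1$ in between.

Table I lists all jumps within a slot. The volleys of $c$, $b$, $a$ have sizes $5$, $5$, $7$, reduced by one for the emitting cluster. The entry "after" means that the $a$-volley arrives after the spike, so that $k=7$. Otherwise $k=0$.

**Table I.** Potentials before and after each volley, for threshold $9.1$. A star marks a triggered spike.

| $n \bmod 3$ (arrival times of $c,b,a$) | cluster | $V_0$ | $c$-volley | $b$-volley | $a$-volley | spike |
|---|---|---|---|---|---|---|
| 0 (499, 600, 800) | $a$ | −700 | −201 → −196 | −95 → −90 | 1.10 → 7.10 | 1000 |
| | $b$ | −500 | −1 → 4 | 5.01 → 9.01 | after | 609 |
| | $c$ | −102 | 3.97 → 7.97 | 8.98 → 13.98 | after | 600\* |
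| 1 (209, 600, 800) | $a$ | −700 | −491 → −486 | −95 → −90 | 1.10 → 7.10 | 1000 |
| | $b$ | −302 | −93 → −88 | 3.03 → 7.03 | 9.03 → 16.03 | 800\* |
| | $c$ | −293 | −84 → −80 | 3.11 → 8.11 | after | 699 |
| 2 (400, 409, 800) | $a$ | −700 | −300 → −295 | −286 → −281 | 1.10 → 7.10 | 1000 |
| | $b$ | −500 | −100 → −95 | −86 → −82 | 3.09 → 10.09 | 800\* |
| | $c$ | −392 | 0.08 → 4.08 | 4.17 → 9.17 | after | 409\* |

The last column reproduces the arrival times and, by (A1), the values of $V_0$. All threshold inequalities are strict, no two clusters fire together, and no spontaneous spike coincides with an arrival. The orbit is thus periodic and regular. Its period is three, since the three intervals of $c$ differ.

It remains to locate the jumps caused by other modules in the spontaneous intervals. The $a$-volley of the preceding slot causes the jump $V_0-1207\to V_0-1200$. If that slot has $n\equiv0$ or $1$, its $b$-volley causes $V_0-1412\to V_0-1407$, and all earlier jumps end at or below $V_0-1513$. If it has $n\equiv2$, all jumps before its $a$-volley end at or below $V_0-1598$. This gives three cases.

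- For $a$, all these jumps end at or below $-1900$.
- For $b$ with $n\equiv0$, the last is $-1707\to-1700$, and the others end at or below $-1907$.
- For $c$ with $n\equiv1$, the preceding slot has $n\equiv1$ if $\mu\ge1$, and $n\equiv0$ if $\mu=0$. In both cases the last two jumps are $-1705\to-1700$ and $-1500\to-1493$. The others end at or below $-1806$.

Together with Table I, this gives the three crossings listed in Step 1. It also shows that the number of pulses received in each piece of (6) does not depend on $\mu$.

## Appendix B: An open set that collapses onto the clusters

As in [2], we follow an open set of states until resets have synchronized it. Let $\eta=0$ and let $\delta>0$ be small. At time zero the pulses in transit on the orbit are exactly those due in cycles $0$ and $1$. Modify this state in every module as follows.

- Lower the potentials of cluster $c$ by $390$. They remain above $V_{\rm r}$.
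- Replace the $a$-volley due in cycle $0$ by seven pulses from members of $b$, six due at slot time $800$ and one at $1000-\delta$.
- Replace the $a$-volley due in cycle $1$ by seven pulses from members of $c$, six due at $800$ and one at $1000-2\delta$.

In each replacement, no oscillator sends more than two of the seven pulses. Every slot still delivers $17$ pulses to the other modules, so (A1) applies.

Now vary all potentials and all individual arrival times independently, by amounts much smaller than $\delta$. Let $\mathcal B$ be a closed ball of such states with distinct arrival times. The numbers below hold up to $O(\delta)$.

*Cycle 0.* Cluster $c$ starts at $-492$ and has reached $5.08$ at time $600$. Four pulses of $b$ bring it to $9.08$, and the fifth resets all its members together. The members of $b$ fire near $609$, possibly at different times, and then receive five to seven pulses each. Cluster $a$ reaches $7.10$ at time $800$. It is still just below threshold when the late pulse resets all its members together.

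*Cycle 1.* Cluster $a$ would fire at $1000-\delta$, so the pulse at $1000-2\delta$ again resets its members together. The members of $b$ start between $-304$ and $-302$, and lie between $9.01$ and $9.03$ at time $800$. The first pulse resets them together, and six more follow. The members of $c$ fire near $699$, possibly at different times, and then receive five to seven pulses each.

*Cycle 2.* The arriving volleys of $a$ and $c$ are intact. The members of $c$ start between $-394$ and $-392$, and lie between $4.15$ and $4.17$ at time $409$. All need the five pulses of $b$, so the last of these resets them together. Cluster $b$ starts at $-494$, reaches $3.15$ at time $800$, and is reset by the intact $a$-volley. The members of $a$ have equal potentials and equal input, so they fire together near $1000$.

*Cycle 3.* The starting values are again those of Table I, and only the pulses from $c$ may be split. Within $a$ and within $b$, potentials and inputs are equal, so each of these clusters fires together. Cluster $c$ is reset by the intact $b$-volley.

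At time $4T$ the members of each cluster thus have equal potentials. The pulses in transit stem from cycles $2$ and $3$, so they form intact volleys. The state is within $O(\delta)$ of the state of the orbit, and for small $\delta$ it lies in a compact subset of the interior of $\mathcal N$.

The simultaneous firings above follow from equal input or from a common trigger, not from the linearity of the potential. They therefore persist under the changes of $f$, $\epsilon$ and $\tau$ made in Step 4.
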